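\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{alg}{Algorithm}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\TC}{\mathcal{T}_C}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\psca}[1]{\langle #1\rangle}
\DeclareMathOperator{\Fix}{Fix}

\title{A short proof of strong convergence for the Haugazeau and shrinking
projection methods in Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives one short proof that the Haugazeau (or CQ) method and the
shrinking projection method converge strongly for coherent $\TC$-class
sequences of mappings, which is the main theorem of Chancelier \cite{Cha}. A
single inequality is evaluated at three points. A common fixed point gives
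boundedness, the next iterate gives summability, and a weak cluster point gives
strong convergence and identifies the limit. The proof needs less than
coherence, and an example with nonexpansive semigroups shows that the
difference matters.
\end{abstract}

\section{Introduction}

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space
$\HH$. Given $x_0\in C$ and mappings $T_n:C\to\HH$, the problem is to find the
point $P_Fx_0$ nearest to $x_0$ in
\[
 F=\bigcap_{n\ge0}\Fix(T_n),\qquad\mbox{where}\quad
 \Fix(T)=\{x\in C: Tx=x\}.
\]

In Section \ref{sec:alg} we recall two algorithms for this problem, the
Haugazeau method \cite{Hau,BC} and the shrinking projection method \cite{TTK}.
Chancelier's theorem \cite[Theorem 6]{Cha} says that both converge strongly to
$P_Fx_0$ when $F\ne\emptyset$ and $(T_n)$ is a coherent $\TC$-class sequence.
For the first method with $C=\HH$, this is due to Bauschke and Combettes
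\cite{BC}; see also \cite{Com}. For the second, it is deduced in \cite{Cha}
from two auxiliary results with nine assertions, and the final passage to the
limit is quoted from \cite{BC}.

The shortest complete treatment of the Haugazeau method that we know is
\cite[Proposition 2.1]{ACS}; the same argument is used in
\cite[Theorem 3.1]{Mad}. It starts from $P_Fx_0$, so $F$ must first be known
to be closed and convex. After the summability estimates, it identifies every
weak cluster point with $P_Fx_0$, deduces weak convergence of the whole
sequence, proves that $\norm{x_n-x_0}\to\norm{P_Fx_0-x_0}$, and applies the
Kadec--Klee property. For the shrinking method, Bauschke, Chen and Wang
\cite{BCW} use a short Cauchy sequence argument instead. That argument relies
on nested sets, which the Haugazeau method does not provide.

The proof in Section \ref{sec:proof} covers both methods at once. Its induction
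and telescoping sum are those of \cite{Com,BC,ACS}. The simplification lies in
the passage to the limit: we substitute \emph{one weak cluster point} into the
inequality that has just been telescoped. This replaces the four steps listed
above, as well as the Cauchy argument, and no prior information on the
structure of $F$ is needed. The inequality itself is well known. It gives the
Cauchy estimate in \cite{BCW}, and bounds of the same kind serve to compare
variants of the Haugazeau method in \cite[Lemma 2 and Proposition 7]{BJR}.

Since one cluster point suffices, coherence can be weakened. Section
\ref{sec:coh} illustrates this with the semigroups of Saejung \cite{Sae}, who
also argues along one well-chosen subsequence. The proof of the main theorem
does not depend on that section.

\section{The $\TC$-class, the Haugazeau method and the shrinking projection
method}\label{sec:alg}

For $x,y\in\HH$, consider the closed convex set
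\[
 H(x,y)=\{z\in\HH:\psca{z-y,x-y}\le0\}.
\]
Expanding $\norm{(x-y)-(z-y)}^2$ shows that
\begin{equation}\label{eq:pyth}
 z\in H(x,y)\iff \norm{x-y}^2+\norm{z-y}^2\le\norm{z-x}^2 .
\end{equation}
The proof of the main theorem uses only two textbook facts.
\begin{itemize}
\item[(P)] If $K\subset\HH$ is nonempty, closed and convex, each $x\in\HH$ has
a unique nearest point $P_Kx$ in $K$, and $K\subset H(x,P_Kx)$.
\item[(W)] A bounded sequence in a closed convex set has a weak cluster point
(the weak limit of a subsequence), and all such points lie in that set.
\end{itemize}

Both algorithms start from $x_0\in C$ and $C_0=C$, so that $x_0=P_{C_0}x_0$.
They stop if $C_{n+1}$ is empty.

\begin{alg}[Haugazeau method]\label{alg:h}
\[
 C_{n+1}=C\cap H(x_0,x_n)\cap H(x_n,T_nx_n),\qquad x_{n+1}=P_{C_{n+1}}x_0 .
\]
\end{alg}

\begin{alg}[Shrinking projection method]\label{alg:s}
\[
 C_{n+1}=C_n\cap H(x_n,T_nx_n),\qquad x_{n+1}=P_{C_{n+1}}x_0 .
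\]
\end{alg}

The $\TC$-class and coherence, which we now define, come from \cite{BC,Cha}.

\begin{defn}
A mapping $T:C\to\HH$ is of \emph{$\TC$-class} if $\Fix(T)\subset H(x,Tx)$ for
every $x\in C$.
\end{defn}

\begin{defn}
The sequence $(T_n)$ is \emph{coherent} if every bounded sequence $(z_n)$ in
$C$ such that
\begin{equation}\label{eq:sums}
 \sum_{n\ge0}\norm{z_{n+1}-z_n}^2<\infty
 \quad\mbox{and}\quad
 \sum_{n\ge0}\norm{z_n-T_nz_n}^2<\infty
\end{equation}
has all its weak cluster points in $F$. We call $(T_n)$ \emph{partially
coherent} if every such $(z_n)$ has at least one weak cluster point in $F$.
\end{defn}

By (W), a coherent sequence is partially coherent. The coherent case of the
next statement is \cite[Theorem 6]{Cha}.

\begin{thm}\label{thm:main}
Let $(T_n)$ be a sequence of $\TC$-class mappings with $F\neq\emptyset$. Assume
that it is coherent, or only partially coherent. Then $x_0$ has a unique
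nearest point $P_Fx_0$ in $F$, and each of Algorithms \ref{alg:h} and
\ref{alg:s} generates an infinite sequence which converges strongly to
$P_Fx_0$.
\end{thm}

The proof is given in Section \ref{sec:proof}.

\begin{rem}\label{rem:cq}
As noted in \cite{BC,Cha}, if $T=(\mathrm{Id}+R)/2$ then
\[
 4\psca{z-Tx,x-Tx}=\norm{Rx-z}^2-\norm{x-z}^2,
\]
so $H(x,Tx)=\{z:\norm{Rx-z}\le\norm{x-z}\}$. Thus $T$ is of $\TC$-class
whenever $R$ is nonexpansive. Moreover, for $T_n=(\mathrm{Id}+R_n)/2$,
Algorithm \ref{alg:h} is the CQ algorithm \cite[Algorithm 2]{Cha}, which is
therefore covered as well.
\end{rem}

\section{Coherent and partially coherent sequences of mappings}\label{sec:coh}

We show here that partial coherence is strictly weaker than coherence. Let
$(S(t))_{t\ge0}$ be a nonexpansive semigroup on $C$. This means that each
$S(t):C\to C$ is $1$-Lipschitz, $S(0)=\mathrm{Id}$, $S(s+t)=S(s)S(t)$, and
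$t\mapsto S(t)x$ is continuous for each $x\in C$. Let $t_n\ge0$ satisfy
\begin{equation}\label{eq:tn}
 \liminf_n t_n=0<\limsup_n t_n,\qquad t_{n+1}-t_n\to0,
\end{equation}
and put $T_n=(\mathrm{Id}+S(t_n))/2$. These mappings are of $\TC$-class by
Remark \ref{rem:cq}.

\begin{prop}\label{prop:sg}
The sequence $(T_n)$ is partially coherent and $F=\bigcap_{s\ge0}\Fix(S(s))$.
However, $(T_n)$ need not be coherent.
\end{prop}

\begin{proof}
The first part follows Suzuki \cite{Suz} and Saejung \cite{Sae}. Let $(z_n)$ be
a bounded sequence in $C$ satisfying \eqref{eq:sums}, so that
$z_n-S(t_n)z_n\to0$. By \eqref{eq:tn}, every sufficiently small positive number
is a cluster value of $(t_n)$. For large $k$ we can therefore choose increasing
indices $n_k$ such that $\tau_k=t_{n_k}$ and $u_k=z_{n_k}$ satisfy
\[
 1/k<\tau_k<2/k,\qquad \norm{u_k-S(\tau_k)u_k}\le1/k^2 .
\]
Restrict $k$ to a subsequence along which $u_k$ converges weakly to some
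$p\in C$. Fix $s\ge0$ and write $s=m_k\tau_k+\rho_k$, with $m_k$ an integer and
$0\le\rho_k<\tau_k$. Then $0\le m_k\le sk$. Passing through the points
$S(m_k\tau_k)u_k$ and $S(m_k\tau_k)p$ gives
\[
 \norm{u_k-S(s)p}\le \frac{m_k}{k^2}+\norm{u_k-p}+\norm{p-S(\rho_k)p}
 =\norm{u_k-p}+o(1).
\]
Since $(u_k)$ is bounded and converges weakly to $p$, we get
\[
 \norm{p-S(s)p}^2=\lim_k\bigl(\norm{u_k-S(s)p}^2-\norm{u_k-p}^2\bigr)\le0 .
\]
Thus $p\in\bigcap_{s\ge0}\Fix(S(s))\subset F$, which proves partial coherence.
Applying this to constant sequences in $F$ gives the reverse inclusion.

For the last claim, take $C=\HH=\mathbb{R}$, $S(t)x=e^{-t}x$ and
\[
 a_n=\sin\log(n+1),\qquad t_n=\max(a_n,0),\qquad z_n=\max(-a_n,0).
\]
We have $|a_{n+1}-a_n|\le1/(n+1)$, and $\pm1$ are cluster values of $(a_n)$.
Hence \eqref{eq:tn} holds and $F=\{0\}$. For each $n$, either $t_n=0$ or
$z_n=0$, so $T_nz_n=z_n$. Thus $(z_n)$ satisfies \eqref{eq:sums} but has the
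cluster point $1\notin F$.
\end{proof}

\begin{rem}
The example shows that the coherence asserted in \cite[Proposition 17]{Cha} can
fail (take $N=1$ and $\alpha_n^{(1)}=0$ there). Theorem \ref{thm:main} still
applies to the mappings $T_n$ above, and recovers for them the convergence
results of \cite{Sae}.
\end{rem}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Suppose that $C_n$ is closed and convex with $F\subset C_n\subset C$, as is the
case for $n=0$. By (P), $x_n$ exists and $F\subset C_n\subset H(x_0,x_n)$. Also
$F\subset H(x_n,T_nx_n)$, because $T_n$ is of $\TC$-class. So, in either
algorithm, $C_{n+1}$ is closed and convex and
\[
 F\subset C_{n+1}\subset C\cap H(x_0,x_n).
\]
By induction, the whole sequence is defined. With $r_n=\norm{x_n-x_0}$, these
inclusions and \eqref{eq:pyth} give
\begin{equation}\label{eq:key}
 \norm{z-x_n}^2\le\norm{z-x_0}^2-r_n^2
 \qquad\mbox{for all } z\in F\cup\{x_{n+1}\}.
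\end{equation}
We use this inequality three times.

First, taking any $z\in F$ shows that $r=\sup_n r_n$ is finite.

Second, take $z=x_{n+1}$. Together with \eqref{eq:pyth} applied to
$x_{n+1}\in H(x_n,T_nx_n)$, this gives
\[
 \norm{x_n-T_nx_n}^2\le\norm{x_{n+1}-x_n}^2\le r_{n+1}^2-r_n^2 .
\]
Hence $r_n$ increases to $r$ and, by telescoping, $(x_n)$ satisfies
\eqref{eq:sums}. By hypothesis, $(x_n)$ then has a weak cluster point $p\in F$.
By (W), $p$ lies in the closed ball $B$ with centre $x_0$ and radius $r$.

Third, take $z=p$, or any point $z$ of $F\cap B$. Then
\[
 \norm{z-x_n}^2\le r^2-r_n^2\longrightarrow0 .
\]
So $x_n\to p$ strongly and, limits being unique, $F\cap B=\{p\}$. As $B$ is
centred at $x_0$, the point $p$ is the unique point of $F$ nearest to $x_0$.
\hfill$\Box$

\end{document}
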